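# Quantum systems embedded by random few-body interactions: oscillator baths, self-averaging and thermalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a small quantum system coupled to a finite many-body environment by a few-body interaction with independent Gaussian coefficients. Take any lattice environment with bounded finite-range interactions, and any initial state independent of the coefficients. We prove that the reduced dynamics is close to that of a mixture of harmonic baths, each with a classical Gaussian field, up to times growing as a small power of the number of sites. On a fixed time interval, this dynamics is self-averaging for every probe system if and only if the coupled operators have no long-range order. We then assume an irreducible coupling and a thermal environment whose site-averaged correlation function does not fluctuate and has a spectral density bounded below on bounded intervals. At any fixed coupling strength, thermally typical eigenstates of the total Hamiltonian then reduce to one mean force Gibbs state. The system stays near this state during most of every sufficiently long time window, however late. If the environment starts in a thermally typical eigenstate, the same holds for the time-averaged state. No assumption of chaos is made.

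---

A small system in contact with a large one usually relaxes in a way that depends on very few properties of the contact. Ithier and Benaych-Georges [1] explained this insensitivity by making only the interaction random, leaving the system, the environment and the initial state arbitrary. They proved that the reduced density matrix is self-averaging, with a variance of order $t^2/\dim\mathcal H_e$ for dense interactions (see also [2]). The resulting equilibrium state was studied in [3], and relaxation under Wigner perturbations is now understood in detail [4,5].

These ensembles contain exponentially many random parameters, whereas physical interactions involve a few particles at a time. Ref. [1] asks what happens when the two-body nature of the interaction is enforced. There are three questions: what the dynamics is, whether it is self-averaging, and whether it leads to equilibrium.

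The traditional answer to the first is that many weak couplings act as a bath of harmonic oscillators [6,7]. This has been derived for environments made of independent components [8,9], and it is supported by quantum central limit theorems for clustering states [10]. For the third, the published proofs of return to equilibrium that we know use infinite free reservoirs and small coupling [11–13]. Results for finite lattices typically rely on translation invariance or on an average over the position of the subsystem [14].

In this Article we answer the first two questions for local interacting environments, with no hypothesis on the state. It may be pure, far from equilibrium, long-range entangled, or entangled with the system. We answer the third at arbitrary coupling strength and on all time scales, under hypotheses on the correlation function of the *uncoupled* environment.

***Model.***— The system $S$ has dimension $d$ and Hamiltonian $H_s$. The environment $E$ is finite dimensional, with Hamiltonian $H_e$. We set $\hbar=1$ and

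$$H=H_s+H_e+W,\qquad W=\sigma\,A\otimes\frac1{\sqrt M}\sum_{j=1}^M g_jB_j. \tag{1}$$

Here $A$ and the $B_j$ are Hermitian with operator norm at most one, and $\sigma>0$. The $g_j$ are independent standard Gaussians, and $\mathbb E$ averages over them. If $B_j$ acts on site $j$, then $W$ is a two-body interaction.

We write $\varrho_s(u)=\operatorname{Tr}_e\,e^{-iuH}\varrho(0)e^{iuH}$ and $\langle X\rangle=\operatorname{Tr}\varrho(0)X$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $\|X\|_\varrho^2=\operatorname{Tr}\varrho X^\dagger X$.

Fix a time horizon $t$ and let $B_j(u)=e^{iuH_e}B_je^{-iuH_e}$. The locality of the environment enters through two numbers:

$$\kappa^2=\sup_{|u|\le t}\frac1{M^2}\sum_{j,k}\big\|[B_j(u),B_k]\big\|^2,\qquad \nu^2=\frac1M\sum_j\big\|[H_e,B_j]\big\|^2. \tag{2}$$

Consider bounded finite-range interactions on a $D$-dimensional lattice of $N$ sites, with one local $B_j$ per site. Then $\nu=O(1)$, and the Lieb–Robinson bound [15] gives $\kappa^2=O((1+t)^D/N)$.

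***Oscillator baths.***— A classical fact suggests what to expect. A random projection of a high-dimensional distribution is nearly a mixture of Gaussians, even if the coordinates are dependent [16]. The operator $M^{-1/2}\sum_jg_jB_j(u)$ is such a projection, but it is quantum and it reacts to the system.

Given a continuous positive semidefinite kernel $C$, choose vectors $e_u$ with $\langle e_u,e_v\rangle=C(u,v)$. Let $\phi(u)=a(e_u)+a^\dagger(e_u)$ be the corresponding bosonic field, with vacuum $\Omega$. For a real function $h$, evolve $S$ and the field up to time $u$ with the Hamiltonian

$$H_s+\sigma A\,\big(\phi(u)+h(u)\big),$$

starting from the vacuum, and trace out the field. We call the resulting channel $\Lambda_u[C,h]$. It is the Feynman–Vernon dynamics with correlation function $C$ and classical drive $h$.

We call *macroscopic* the observables $M^{-1}\sum_jc_jX_j$, where the $c_j$ are real, $M^{-1}\sum_j c_j^2\le1$, and $(X_j)$ is one of the three families

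$$X_j=B_j(u),\qquad X_j=\operatorname{Re}B_j(u)B_j(v),\qquad X_j=\operatorname{Im}B_j(u)B_j(v), \tag{3}$$

with $u,v\in[0,t]$. Let $\chi$ be the largest standard deviation of a macroscopic observable in the state $\varrho(0)$.

***Main results.***— In Theorems 1 and 2, $\varrho(0)$ is any state of $S+E$ independent of $g$. The letter $c$ denotes numerical constants. All proofs are in the Supplementary Material.

**Theorem 1 (the dynamics).** *There are finitely many probabilities $p_i$, states $\varrho_i$ of $S$, kernels $C_i$ and functions $m_{ij}:[0,t]\to[-1,1]$, none depending on $g$, $H_s$, $A$ or $\sigma$, with the following property. Put $h_i=M^{-1/2}\sum_jg_jm_{ij}$. For all $u\in[0,t]$,*

$$\mathbb E\Big\|\varrho_s(u)-\sum_ip_i\,\Lambda_u[C_i,h_i](\varrho_i)\Big\|_2^2\le c\,(1+\sigma t)^4(1+\nu t)^{1/3}\Big(\kappa+\frac1M\Big)^{1/7}. \tag{4}$$

*Moreover, put $m_j(u)=\langle B_j(u)\rangle$, $h=M^{-1/2}\sum_jg_jm_j$ and $C(u,v)=M^{-1}\sum_j[\langle B_j(u)B_j(v)\rangle-m_j(u)m_j(v)]$. Then*

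$$\mathbb E\big\|\varrho_s(u)-\Lambda_u[C,h](\varrho_s(0))\big\|_2^2\le c\,(1+\sigma t)^4(\chi+\kappa). \tag{5}$$

On a lattice, at fixed $\sigma$, the error in (4) vanishes for $t\le N^{1/(D+61)}$, uniformly in the initial state. The approximation concerns individual realisations of $W$, whose details survive only in the classical fields $h_i$. By (5), one bath suffices when macroscopic observables do not fluctuate, whatever the initial correlations between $S$ and $E$.

To measure long-range order, let $\lambda$ be the largest eigenvalue of the matrix $\big(\langle B_j(u)B_k(u)\rangle/M\big)_{jk}$, maximised over $u\in[0,t]$.

**Theorem 2 (self-averaging).** *For all $u\in[0,t]$,*

$$\mathbb E\|\varrho_s(u)-\mathbb E\varrho_s(u)\|_2^2\le4\sigma^2t^2\Big(\sqrt{d\lambda}+\sigma t(1+2\sigma t)\kappa\Big)^2. \tag{6}$$

*Conversely, let $a=\lambda/[16(1+\nu t)]$ and $\sigma t\le a/2$. Take a qubit with $H_s=0$ and $A=Z$, and the initial state $|+\rangle\langle+|\otimes\operatorname{Tr}_s\varrho(0)$. Then the left side of (6) is at least $(a\sigma t)^4$ for some $u\in[0,t]$.*

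Thus, along a sequence of environments with $\kappa\to0$ and $\nu$ bounded, self-averaging on $[0,t]$ holds for all probes and all strengths exactly when $\lambda\to0$. Unlike in the dense case, it can fail, for instance in a product state polarised along the $B_j$. On a lattice with vanishing means and summable correlations, (6) is $O(1/N)$ at fixed $t$.

We turn to equilibrium. Fix $H_s$, $A$, $\sigma>0$ and $0\le\beta<\infty$, and take a sequence of environments indexed by $N$. Let $\gamma_s,\gamma_e,\gamma$ be the Gibbs states of $H_s,H_e,H$. Write $\gamma=\sum_kw_k|k\rangle\langle k|$ in an eigenbasis of $H$, with energies $E_k$. We assume:

1. For every $t$, $\kappa\to0$.
2. There is an integrable $J\ge0$ such that, uniformly for $u,v$ in bounded sets,
$$\Big\|\frac1M\sum_jB_j(u)B_j(v)-\int e^{-i\omega(u-v)}J(\omega)\,d\omega\Big\|_{\gamma_e}\to0.$$
3. On every bounded interval, $J$ is bounded below by a positive constant.
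4. $H_s$ and $A$ have no nontrivial common invariant subspace.

**Theorem 3 (thermalisation).** *Under assumptions 1–4 there is a deterministic state $\varrho_*$ of $S$ such that*

$$\mathbb E\sum_kw_k\big\|\operatorname{Tr}_e|k\rangle\langle k|-\varrho_*\big\|_2\to0. \tag{7}$$

*In particular, $\varrho_*$ is the limit of the mean force Gibbs state $\operatorname{Tr}_e\gamma$.*

*For every $R<\infty$ there are random variables $\varepsilon_{N,T}$, with $\lim_{T\to\infty}\limsup_{N}\mathbb E\,\varepsilon_{N,T}=0$, for which the following holds. For all initial states of relative entropy $\mathsf D(\varrho(0)\|\gamma_s\otimes\gamma_e)\le R$ and all time intervals $I$ of length at least $T$, simultaneously,*

$$\frac1{|I|}\int_I\|\varrho_s(u)-\varrho_*\|_2\,du\le\varepsilon_{N,T}. \tag{8}$$

*If such a state is decomposed as $\sum_np_n|\psi_n\rangle\langle\psi_n|$, and $\varrho_s^n$ is the reduced dynamics started from $\psi_n$, then*

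$$\sum_np_n\Big\|\frac1{|I|}\int_I\varrho^n_s(u)\,du-\varrho_*\Big\|_2\le\varepsilon_{N,T}. \tag{9}$$

*If the differences $E_k-E_l$, $k\ne l$, are distinct, then for the infinite time average (9) also holds with the norm inside the integral.*

The main example is $\varrho(0)=\varrho_s(0)\otimes\gamma_e$, decomposed over the eigenstates of $H_e$, with $R=\log\|\gamma_s^{-1}\|$. The window length needed for a given accuracy does not grow with $N$, and the window may lie beyond the Heisenberg time.

Assumptions 1–3 hold in two simple cases, with $B_j$ the Pauli matrix $X_j$:

- Independent spins, $H_e=\sum_j\epsilon_jZ_j/2$, at any $\beta$, if the empirical law of the $\epsilon_j$ converges to a Gaussian density $p$. Here $J(\omega)=[p(\omega)+p(-\omega)]/(1+e^{-\beta\omega})$.
- The nearest-neighbour XX chain at $\beta=0$, whose autocorrelation function is Gaussian [17].

In both cases $\gamma_e$ is a product state, so locality gives the concentration in assumption 2. Both environments are integrable.

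***Possible experimental test.***— A probe qubit with programmable couplings to a spin array realises (1). For the qubit of Theorem 2, Eq. (4) predicts the Ramsey signal

$$\sum_ip_i\,\exp\Big(-2\sigma^2\int_0^u\!\!\int_0^uC_i\Big)\cos\Big(2\sigma\int_0^uh_i\Big).$$

One can redraw the couplings and record the variance of this signal. It should decrease with $N$ for an unpolarised, uncorrelated array. At small $\sigma t$ it should remain finite for an array polarised along the $B_j$, and also for a superposition of two opposite polarisations.

***Discussion and Summary.***— For local environments, random few-body interactions produce oscillator baths, and dynamical typicality amounts to the absence of long-range order. Some locality is necessary. If $H_e=0$ and the $B_j$ are anticommuting involutions, the Ramsey signal tends to $\cos2\sigma u$, whereas the signal above has a nonnegative mean.

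The exponents in (4) are not optimised. Theorem 3 gives no rate and does not cover every eigenstate. Its spectral assumptions require the environment to absorb energy at all frequencies. We expect this of generic interacting lattices with centred $B_j$, but we do not prove it.

---

## Supplementary Material

Initial states are represented by unit vectors $\Psi$, using an ancilla that is traced out together with $E$.

### 1. A commutator bound

In Sections 1 and 2 the system may be infinite dimensional. For $x\in[0,\ell]$, let $a(x)$ be Hermitian contractions on the system and $b_j(x)$ Hermitian contractions on the environment. They are deterministic and piecewise strongly continuous. Put $F(x)=M^{-1/2}\sum_jg_jb_j(x)$.

A *word* $X$ of length $\ell$ is the ordered exponential of $-i\sigma a(x)F(x)$, with larger $x$ to the left and finitely many deterministic contractions on the system inserted. For example, $U(u)=e^{iuH_e}e^{-iuH}$ and its adjoint are words of length $u$. Products of Heisenberg operators $O(u)=U(u)^\dagger OU(u)$ of the system are therefore words.

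Let $\phi(x)$ be an additional bosonic field with a bounded, piecewise continuous kernel $K(x,y)$. For $\theta\in[0,1]$, let $X_\theta$ be $X$ with $F$ replaced by $\sqrt\theta F+\sqrt{1-\theta}\,\phi$. It is a contraction.

**Lemma 1.** *Let $b$ act on the environment and let $\|\xi\|\le1$, both independent of $g$. Then*

$$\big(\mathbb E\|[X_\theta,b]\xi\|^2\big)^{1/2}\le\sigma(1+2\sigma\ell)\int_0^\ell\Big(\frac1M\sum_k\|[b_k(x),b]\|^2\Big)^{1/2}dx .$$

*Proof.* By Duhamel's formula,
$$\|[X_\theta,b]\xi\|\le\sigma\int_0^\ell\Big\|\sum_kg_kG_k\eta\Big\|\,dx,$$
where $G_k=M^{-1/2}[b_k(x),b]$ and $\eta$ is the part of $X_\theta$ before $x$, applied to $\xi$. With $\partial_k=\partial/\partial g_k$, we have $\|\eta\|\le1$ and $\sum_k\|\partial_k\eta\|^2\le\sigma^2\ell^2$.

Put $v_k=G_k\eta$ and $G^2=\sum_k\|G_k\|^2$. Gaussian integration by parts gives

$$\mathbb E\Big\|\sum_k(g_kv_k-\partial_kv_k)\Big\|^2=\sum_k\mathbb E\|v_k\|^2+\sum_{k,l}\mathbb E\langle\partial_lv_k,\partial_kv_l\rangle\le G^2(1+\sigma^2\ell^2).$$

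Also $\|\sum_k\partial_kv_k\|\le G\sigma\ell$. Hence $\sum_kg_kv_k$ has root mean square norm at most $G(1+2\sigma\ell)$. ∎

### 2. Comparison with a bosonic field

We use a Gaussian interpolation of the kind familiar from spin glasses [18].

**Lemma 2.** *Suppose that for all $x,y$,*

$$\frac1{M^2}\sum_{j,k}\|[b_j(x),b_k(y)]\|^2\le\kappa^2,\qquad\Big\|\Big(\frac1M\sum_jb_j(x)b_j(y)-K(x,y)\Big)\Psi\Big\|\le\delta .$$

*Then, with $\Phi=\Psi\otimes\Omega$,*

$$\big|\mathbb E\langle\Psi,X\Psi\rangle-\langle\Phi,X_0\Phi\rangle\big|\le\tfrac12(\sigma\ell)^2\delta+(\sigma\ell)^3(1+2\sigma\ell)\kappa .$$

*Proof.* Expand $f(\theta)=\mathbb E\langle\Phi,X_\theta\Phi\rangle$ in its Dyson series, and apply Wick's theorem to $g$ and to $\phi$. Each pair of $F$'s carries a factor $\theta$, and each pair of $\phi$'s a factor $1-\theta$. For bounded complex $\theta$, the term of order $2n$ is at most $\mathrm{const}^n(2n-1)!!/(2n)!$. We may therefore differentiate term by term.

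Differentiation marks one pair, at positions $x>y$. Resumming the other pairs gives

$$f'(\theta)=-\sigma^2\iint_{x>y}\mathbb E\Big\langle\Phi,\Big(\frac1M\sum_jP_3\,b_j(x)P_2\,b_j(y)P_1-K(x,y)P_3P_2P_1\Big)\Phi\Big\rangle\,dx\,dy .$$

Here $P_1,P_2,P_3$ are the parts of $X_\theta$ on $[0,y]$, $[y,x]$ and $[x,\ell]$, with the factors $a(y)$ and $a(x)$ included.

For $b=b_j(x)$ and $b'=b_j(y)$,

$$P_3bP_2b'P_1=P_3P_2P_1\,bb'+P_3bP_2[b',P_1]+P_3[b,P_2P_1]b'.$$

After averaging over $j$, the first term cancels the $K$ term up to an error $\delta$. By Lemma 1 and Jensen's inequality, each of the other two contributes at most $\sigma\ell(1+2\sigma\ell)\kappa$. Integrating over $x>y$ and over $\theta$ gives the claim. ∎

### 3. Proof of Theorem 1

**Step 1: one bath.** Let $\varrho'=\Lambda_u[C,h](\varrho_s(0))$ and $Q(u,v)=M^{-1}\sum_jm_j(u)m_j(v)$. Expand

$$\|\varrho_s(u)-\varrho'\|_2^2=\operatorname{Tr}\varrho_s(u)^2-2\operatorname{Tr}\varrho_s(u)\varrho'+\operatorname{Tr}\varrho'^2 .$$

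Each trace is the expectation of the swap of two systems, evolved separately with the same $g$. It is thus the expectation of a word of length at most $4t$. On a copy producing $\varrho_s$, the $b_j$ are that copy's $B_j(v)$. On a copy producing $\varrho'$, we count its oscillators as part of the system and pass to the interaction picture. There the $b_j$ are the scalars $m_j(v)$.

Apply Lemma 2 with $K=C+Q$ within a copy of the first kind, and $K=Q$ in all other cases. The three comparison values coincide. Indeed, each describes two systems with independent fields of kernel $C$ and a common field of kernel $Q$.

It remains to bound $\delta$. Put $\tilde B_j=B_j-m_j$.

- Within a copy of the first kind, the error is at most $2\chi$, by taking real and imaginary parts.
- When both factors are scalars, the error vanishes.
- Between copies of different kinds, it is $\|M^{-1}\sum_jm_j(v)\tilde B_j(u)\Psi\|\le\chi$.
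- Between two copies of the first kind, it consists of two terms of the preceding type and the term $M^{-1}\sum_j\tilde B_j(u)\Psi\otimes\tilde B_j(v)\Psi$.

For this last term, let $\Gamma_{jk}(u)=\langle\tilde B_j(u)\tilde B_k(u)\rangle/M$. This matrix is positive with trace at most one. Splitting an eigenvector into real and imaginary parts shows that $\|\Gamma(u)\|\le2\chi^2$. The squared norm of the term is $\operatorname{Tr}\Gamma(u)\Gamma(v)^{\mathsf T}\le2\chi^2$.

Thus $\delta\le4\chi$, and (5) follows.

**Step 2: reducing macroscopic fluctuations.** We adapt the method of conditioning on measurement outcomes [19]. For a state $\varrho$, let $\mathcal V(\varrho)\in[0,3]$ be $M^{-1}\sum_j(\operatorname{Tr}\varrho X_j)^2$, averaged over $(u,v)\in[0,t]^2$ and summed over the three families (3).

Choose a macroscopic observable $Y$ with maximal standard deviation $\chi$ in $\varrho$. Since $\|Y\|\le1$, we can measure it with the Kraus operators
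$$K_\pm=\sqrt{(1\pm Y/2)/2}.$$
The outcomes have probabilities $p_\pm\ge1/4$ and produce states $\varrho_\pm$. The binomial series gives $\|[K_\pm,X]\|\le\frac14\|[Y,X]\|$ for every $X$.

Let $X$ be a Hermitian contraction, and let $\operatorname{cov}$ be the symmetrised covariance in $\varrho$. The identity $KXK=\frac12\{K^2,X\}-\frac12[K,[K,X]]$ gives

$$\operatorname{Tr}\varrho_\pm X=\operatorname{Tr}\varrho X\pm\frac{\operatorname{cov}(Y,X)}{4p_\pm}+e_\pm,\qquad|e_\pm|\le\|[Y,X]\|\le2 .$$

Consequently,

$$\sum_\pm p_\pm(\operatorname{Tr}\varrho_\pm X)^2\ge(\operatorname{Tr}\varrho X)^2+\tfrac14\operatorname{cov}(Y,X)^2-4\|[Y,X]\| . \tag{10}$$

For each family (3), the Leibniz rule and Cauchy–Schwarz give $M^{-1}\sum_j\|[Y,X_j]\|\le4\kappa$.

Let $Y'=M^{-1}\sum_jc_jX'_j$ be obtained from $Y$ by moving each time argument by at most $\chi/(4\nu)$. Then $\|Y-Y'\|\le\chi/2$, so

$$\frac1M\sum_j\operatorname{cov}(Y,X_j')^2\ge\operatorname{cov}(Y,Y')^2\ge\frac{\chi^4}4 .$$

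These time arguments fill a fraction at least $\chi^2/[16(1+\nu t)^2]$ of the square. Averaging (10) therefore gives

$$\sum_\pm p_\pm\mathcal V(\varrho_\pm)\ge\mathcal V(\varrho)+\frac{\chi^6}{256(1+\nu t)^2}-48\kappa .$$

Start from $\varrho(0)$ and repeat the measurement $L$ times, choosing $Y$ afresh on each branch. Since $0\le\mathcal V\le3$, there is a stage $l<L$ whose branches $i$ satisfy

$$\sum_ip_i\chi_i^6\le256(1+\nu t)^2\Big(\frac3L+48\kappa\Big). \tag{11}$$

Define $\varrho_i$, $m_{ij}$ and $C_i$ from the state of branch $i$, as in (5). The construction does not involve $g$, $H_s$, $A$ or $\sigma$.

**Step 3: the measurements barely disturb the system.** A measurement on $E$ made *after* the evolution, with its outcome ignored, leaves $\varrho_s(u)$ unchanged. Making it before the evolution therefore changes $\varrho_s(u)$, in trace norm, by at most $2\sum_\pm\|[U(u),K_\pm]\Psi\|$.

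We have $M^{-1}\sum_k\|[B_k(v),K_\pm]\|^2\le\kappa^2/4$. By Lemma 1, the root mean square of the change is at most $2\sigma t(1+2\sigma t)\kappa$. This holds on every branch, because the branch states do not depend on $g$. By Minkowski's inequality, the $l$ measurements together cost at most $L$ times as much.

Now apply (5) to each branch, and use convexity and (11). The left side of (4) is at most

$$c(1+\sigma t)^4\Big[L^2\kappa^2+\kappa+(1+\nu t)^{1/3}\big(L^{-1}+\kappa\big)^{1/6}\Big].$$

Taking $L=\lceil(\kappa+1/M)^{-6/7}\rceil$ and using $\kappa\le2$ proves (4). ∎

### 4. Proof of Theorem 2

**Upper bound.** As in [1], we use the Gaussian Poincaré inequality, which bounds the variance by $\sum_j\mathbb E\|\partial_j\varrho_s(u)\|_2^2$. A related use of it for few-body Hamiltonians appears in [20].

With $\psi=U(u)\Psi$, we have $\partial_j\varrho_s=\operatorname{Tr}_e|\partial_j\psi\rangle\langle\psi|+\text{h.c.}$, where

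$$\partial_j\psi=-\frac{i\sigma}{\sqrt M}\int_0^uU(u)U(v)^\dagger A\,\big(U(v)B_j(v)+[B_j(v),U(v)]\big)\Psi\,dv .$$

By the definition of $\lambda$, every vector $\xi$ satisfies $M^{-1}\sum_j|\langle\xi,B_j(v)\Psi\rangle|^2\le\lambda\|\xi\|^2$. Let $E_{ab}$ be the matrix units of $S$. For any contraction $P$,

$$\frac1M\sum_j\big\|\operatorname{Tr}_e|PB_j(v)\Psi\rangle\langle\psi|\big\|_2^2\le\lambda\sum_{a,b}\|E_{ab}\psi\|^2=d\lambda .$$

For the commutator term, use $\|\operatorname{Tr}_e|\xi\rangle\langle\psi|\|_2\le\|\xi\|$. By Lemma 1, its root mean square over $g$ and $j$ is at most $\sigma t(1+2\sigma t)\kappa$. Minkowski's inequality gives (6).

**Lower bound.** Take the real or imaginary part of a top eigenvector. This gives real $c_j$ with $\sum_jc_j^2=M$ and a time $u_0$ such that $Y(v)=M^{-1}\sum_jc_jB_j(v)$ satisfies
$$w:=\|Y(u_0)\Psi\|\ge\sqrt{\lambda/2}.$$

The function $Y$ is $\nu$-Lipschitz. Choose an interval in $[0,t]$ containing $u_0$, of length $l=tw/[2(1+\nu t)]$. The integral of $Y\Psi$ over it has norm at least $lw/2$. One of its endpoints $u$ therefore satisfies
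$$\Big\|\int_0^uY(v)\Psi\,dv\Big\|\ge\frac{lw}4\ge at .$$

Let $f(g)$ be the expectation of the qubit's Pauli matrix $X$ at time $u$, and let $n$ be the unit vector $(c_j/\sqrt M)_j$. The second order of the Dyson series gives

$$\partial_n^2f(0)=-4\sigma^2\Big\|\int_0^uY(v)\Psi\,dv\Big\|^2 .$$

Also $|\partial_j^2\partial_n^2f|\le(2\sigma t)^4/M$. Taylor's formula, applied to one coordinate at a time, gives $|\mathbb E\partial_n^2f-\partial_n^2f(0)|\le8(\sigma t)^4$. For $\sigma t\le a/2$ it follows that $|\mathbb E\partial_n^2f|\ge2(a\sigma t)^2$.

Since $\mathbb E\partial_n^2f=\mathbb E[f\,((n\cdot g)^2-1)]$, Cauchy–Schwarz gives $\operatorname{Var}f\ge2(a\sigma t)^4$. The left side of (6) is at least $\frac12\operatorname{Var}f$. ∎

### 5. Relaxation of the oscillator model

Theorem 3 needs an auxiliary fact about the limiting model, without the small coupling hypothesis of [11,12]. The proof draws on the stability argument of [21] and on the comparison of weak limits at $\pm\infty$ in [22].

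The spectral measures of $M^{-1}\sum_j\operatorname{Tr}\gamma_eB_j(u)B_j$ satisfy detailed balance. By assumption 2 they converge weakly to $J\,d\omega$, so $J(-\omega)=e^{-\beta\omega}J(\omega)$ almost everywhere. Set

$$\mathfrak h=L^2(J\,d\omega),\qquad\mathfrak k=\{f\in\mathfrak h:f(-\omega)=\overline{f(\omega)}\},\qquad e_t(\omega)=e^{i\omega t}.$$

On the Fock space over $\mathfrak h$, write $\phi[f]=a(f)+a^\dagger(f)$ and $\phi(t)=\phi[e_t]$. Let $\mathcal M$ be the von Neumann algebra generated by the operators on $S$ and the Weyl operators $e^{i\phi[f]}$, $f\in\mathfrak k$.

Let $\alpha^0_t$ be the free evolution of the field. In this section $U(t)\in\mathcal M$ is the propagator of $H_s+\sigma A\phi(t)$. The coupled dynamics is $\alpha_t(X)=U(t)^\dagger\alpha^0_t(X)U(t)$.

We use two published facts.

**(F1)** The vacuum is cyclic and separating for the field algebra. It is $\beta$-KMS for $\alpha^0$, and tracial if $\beta=0$ [23].

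**(F2)** Consider a von Neumann algebra in standard form, with a dynamics of Liouvillean $\mathcal L$ and a cyclic and separating $\beta$-KMS vector $\Omega_0$. Let $\mathcal Q$ be self-adjoint and affiliated with the algebra, and let $\mathcal Q'$ be its image under modular conjugation. Suppose that $\mathcal L+\mathcal Q$ and $\mathcal L+\mathcal Q-\mathcal Q'$ are essentially self-adjoint on the intersections of the domains, and that $\|e^{-\beta\mathcal Q/2}\Omega_0\|<\infty$. Then the dynamics perturbed by $\mathcal Q$ has a faithful normal $\beta$-KMS state [24].

We apply (F2) with $\mathcal Q=\sigma A\phi(0)$. The operator $\mathcal L$ conserves the boson number $n$, while $\mathcal Q$ and $\mathcal Q'$ change it by one and are $O(\sqrt{n+1})$. Carleman's criterion, $\sum n^{-1/2}=\infty$, gives essential self-adjointness. The last hypothesis holds because $\phi(0)$ is Gaussian in the vacuum.

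Thus $\alpha_t$ has a faithful normal invariant state $\omega_*$. For $\beta=0$ we take the product of the normalised trace and the vacuum. We also use that, on bounded subsets of $\mathcal M$, the norm $\omega(X^\dagger X)^{1/2}$ of any faithful normal state $\omega$ defines the strong topology.

**Lemma 3.** *Under assumptions 3 and 4, $\alpha_t(X)\to\omega_*(X)\mathbb 1$ weakly as $t\to\infty$, for every $X\in\mathcal M$. The time averages of $\alpha_t(X)$ converge strongly.*

*Proof.* **Shifts of the field.** A *pulse* is a real function $h(t)=\int e^{-i\omega t}\hat h(\omega)\,d\omega$ with $\hat h$ smooth and compactly supported. By assumption 3, $v=\hat h/(2J)$ belongs to $\mathfrak h$. Put $D(v)=e^{a^\dagger(v)-a(v)}$. Then $\vartheta_h(X)=D(v)^\dagger XD(v)$ is an automorphism of $\mathcal M$ sending $\phi(t)$ to $\phi(t)+h(t)$.

Let $h_t=h(\cdot+t)$. We claim that for every $X\in\mathcal M$,

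$$\vartheta_{h_t}(X)\to X\quad\text{strongly as }|t|\to\infty. \tag{12}$$

A Weyl operator is multiplied by $\exp\big(i\operatorname{Re}\int\bar f\hat he^{-i\omega t}d\omega\big)$, which tends to one by the Riemann–Lebesgue lemma. This proves (12) for finite linear combinations of Weyl operators with coefficients acting on $S$.

Moreover, $\vartheta_{h_t}=\alpha^0_{-t}\vartheta_h\alpha^0_t$, and $\alpha^0$ preserves a faithful normal state. The maps $\vartheta_{h_t}$ are therefore strongly equicontinuous on bounded sets. Kaplansky's density theorem gives (12) in general.

Let $V(t)$ solve $i\dot V=\sigma h(t)\alpha_t(A)V$ with $V(0)=\mathbb 1$. Since $h$ is integrable, $V$ has norm limits $V_\pm$ at $\pm\infty$. We have $\vartheta_h(U(t))=U(t)V(t)$, and so

$$V(t)\,\vartheta_h(\alpha_t(X))\,V(t)^\dagger=\alpha_t(\vartheta_{h_t}(X)). \tag{13}$$

By (12) and the invariance of $\omega_*$, the right side differs from $\alpha_t(X)$ by a term tending strongly to zero as $|t|\to\infty$.

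**Weak limits.** Let $\mathcal U_t$ implement $\alpha_t$ on the GNS space of $\omega_*$, with cyclic vector $\Omega_*$. Take any sequence $t_n\to\infty$ along which $\mathcal U_{t_n}$ converges weakly, to an operator $P$. Then $\mathcal U_{-t_n}\to P^\dagger$, and $P$ commutes with $P^\dagger$.

Since $\Omega_*$ is separating, $\alpha_{\pm t_n}(X)$ converges weakly to elements $P_\pm(X)\in\mathcal M$. They satisfy $P_+(X)\Omega_*=PX\Omega_*$ and $P_-(X)\Omega_*=P^\dagger X\Omega_*$.

The linear space $\mathcal N=P_+P_-(\mathcal M)=P_-P_+(\mathcal M)$ is invariant under $\alpha_t$. Passing to both limits in (13) gives

$$V_+\vartheta_h(Z)V_+^\dagger=Z=V_-\vartheta_h(Z)V_-^\dagger\qquad(Z\in\mathcal N). \tag{14}$$

**The elements of $\mathcal N$ act on $S$ alone.** By (14), $Z$ commutes with $V_+V_-^\dagger$, the ordered exponential of $-i\sigma h(t)\alpha_t(A)$ over the real line. Replace $h$ by $\epsilon h$ and differentiate at $\epsilon=0$. Then $Z$ commutes with $\int h(t)\alpha_t(A)\,dt$.

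Pulses approximate point masses, so $Z$ commutes with every $\alpha_t(A)$, and hence with $V_\pm$. Eq. (14) now says that $\vartheta_h(Z)=Z$ for every pulse.

Thus $Z$ commutes with $D(v)$ for all $v=\hat h/(2J)$. As an element of $\mathcal M$, it also commutes with $D(v)$ whenever $\operatorname{Re}\langle f,v\rangle=0$ for all $f\in\mathfrak k$. These two real subspaces have dense sum. Indeed, a vector $f$ real-orthogonal to both lies in $\mathfrak k$ and satisfies $\int\bar f\hat h\,d\omega=0$ for all pulses, so $f=0$. By irreducibility of the Fock representation, $Z$ acts on $S$ alone.

**The elements of $\mathcal N$ are scalars.** Differentiating the vacuum expectation of $\alpha_t(Z)\in\mathcal N$ at $t=0$ gives $[H_s,Z]\in\mathcal N$. Hence $\mathcal N$ is spanned by nonzero matrices with $[H_s,Z]=\mu Z$ and $[A,Z]=0$.

The kernel of such a matrix is invariant under $H_s$ and $A$, so $Z$ is invertible by assumption 4. Taking the trace of $Z^{-1}[H_s,Z]$ gives $\mu=0$. By Schur's lemma, $Z$ is scalar.

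It follows that $P^\dagger P$ has range $\mathbb C\Omega_*$. Since $P\Omega_*=\Omega_*$, the operator $P$ is the orthogonal projection onto $\Omega_*$. Every weak limit point is this projection, which proves the first claim. The second follows from von Neumann's mean ergodic theorem. ∎

### 6. Proof of Theorem 3

Let $\varrho_*$ be the restriction of $\omega_*$ to $S$, and put $\gamma_0=\gamma_s\otimes\gamma_e$. We pass from finite times to all times by stationarity, in the spirit of [25].

**Step 1: changing the reference state.** Let $\Delta=\mathsf D(\gamma\|\gamma_0)+\mathsf D(\gamma_0\|\gamma)$. Then $\Delta=\beta\operatorname{Tr}(\gamma_0-\gamma)W$.

Write $W=\sum_jg_jW_j$. The derivative $\partial_j\operatorname{Tr}\gamma W_j$ is $-\beta$ times a Duhamel variance, so its modulus is at most $\beta\|W_j\|^2\le\beta\sigma^2/M$. Subtracting the value at $g_j=0$ gives $|\mathbb E\,g_j\operatorname{Tr}\gamma W_j|\le\beta\sigma^2/M$. Hence

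$$\mathbb E\Delta\le\beta^2\sigma^2. \tag{15}$$

For states $\rho,\rho'$, an operator $0\le Y\le\mathbb 1$ and $r\ge1$, the Gibbs variational principle and the Golden–Thompson inequality give $r\operatorname{Tr}\rho Y\le\mathsf D(\rho\|\rho')+\log\operatorname{Tr}\rho'e^{rY}$. Therefore

$$\operatorname{Tr}\rho Y\le\frac{\mathsf D(\rho\|\rho')}r+e^r\operatorname{Tr}\rho'Y. \tag{16}$$

**Step 2: eigenstates.** Let $X=O_1(u_1)\cdots O_n(u_n)$, with contractions $O_i$ on $S$ and times $u_i\ge0$. We use the same symbol for its counterpart in $\mathcal M$. Let $\bar X_T$ be the average of its time translates over $[0,T]$, and put
$$Y_T=\tfrac14\big(\bar X_T-\omega_*(X)\big)^\dagger\big(\bar X_T-\omega_*(X)\big).$$

The operator $Y_T$ lies between $0$ and $\mathbb 1$ and is an integral of linear combinations of words of bounded length. By Lemma 2 and assumptions 1 and 2, $\mathbb E\operatorname{Tr}\gamma_0Y_T$ converges as $N\to\infty$ to the expectation of $Y_T$ in $\gamma_s\otimes|\Omega\rangle\langle\Omega|$. By Lemma 3, this limit tends to zero as $T\to\infty$.

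Set $\zeta(X)=\inf_T\|\bar X_T-\omega_*(X)\|_\gamma$. Apply (15) and (16), and let $N$, $T$ and $r$ tend to infinity in that order. This gives $\mathbb E\zeta(X)^2\to0$.

Since $\langle k|X|k\rangle=\langle k|\bar X_T|k\rangle$ for every $T$, Cauchy–Schwarz gives

$$\sum_kw_k\big|\langle k|X|k\rangle-\omega_*(X)\big|\le\zeta(X). \tag{17}$$

Letting $X$ run over a basis of operators on $S$ proves (7).

**Step 3: arbitrary windows.** Fix a Hermitian contraction $O$ on $S$ with $\operatorname{Tr}\varrho_*O=0$. Define

$$q_k=\frac2T\int_0^{2T}|\langle k|O(u)O|k\rangle|\,du,\qquad\eta=\frac2T\int_0^{2T}\Big(|\omega_*(O(u)O)|+\zeta(O(u)O)\Big)du .$$

Then $q_k\le4$, and (17) gives $\sum_kw_kq_k\le\eta$. By Step 2, dominated convergence and Lemma 3, $\lim_T\limsup_N\mathbb E\eta=0$.

For $|I|\ge T$ and a measurable function $f$ with $|f|\le1$, put $O_f=|I|^{-1}\int_If(u)O(u)\,du$. Then

$$\|O_f|k\rangle\|^2\le q_k. \tag{18}$$

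For $T\le|I|\le2T$, this follows by expanding the square, because $\langle k|O(u)O(v)|k\rangle$ depends only on $u-v$. A longer interval splits into intervals of such lengths, and (18) follows by convexity. In particular, $\operatorname{Tr}\gamma O_f^\dagger O_f\le\eta$.

Now let $0\le Y\le\mathbb 1$ satisfy $\operatorname{Tr}\gamma Y\le\eta$. Two applications of (16) give

$$\operatorname{Tr}\varrho(0)Y\le\eta':=\inf_{r,r'\ge1}\Big[\frac Rr+e^r\Big(\frac\Delta{r'}+e^{r'}\eta\Big)\Big]. \tag{19}$$

By (15), $\lim_T\limsup_N\mathbb E\eta'=0$. The variable $\eta'$ does not depend on $I$, $f$ or $\varrho(0)$.

Apply (19) to $Y=O_f^\dagger O_f$. Choosing $f(u)$ to be the sign of $\operatorname{Tr}\varrho(0)O(u)$, and then choosing $f=1$, gives

$$\frac1{|I|}\int_I|\operatorname{Tr}\varrho_s(u)O|\,du\le\sqrt{\eta'},\qquad\sum_np_n\Big|\frac1{|I|}\int_I\operatorname{Tr}\varrho_s^n(u)O\,du\Big|\le\sqrt{\eta'} .$$

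Finally, (18) with $f(u)=e^{-i(E_l-E_k)u}$ gives $|\langle l|O|k\rangle|^2\le q_k$ for all $l$. Suppose the energy differences are distinct, and put $\pi_k=|\langle k|\psi_n\rangle|^2$. The infinite time average of $|\operatorname{Tr}\varrho_s^n(u)O|^2$ is

$$\Big|\sum_k\pi_k\langle k|O|k\rangle\Big|^2+\sum_{k\ne l}\pi_k\pi_l|\langle l|O|k\rangle|^2\le2\sum_k\pi_kq_k .$$

Its mean over $n$ is at most $8\eta'$, by (19) with $Y=\frac14\sum_kq_k|k\rangle\langle k|$.

Take $O=\frac12(O_a-\operatorname{Tr}\varrho_*O_a)$, where the $O_a$ form a Hermitian Hilbert–Schmidt orthonormal basis, and sum over the $d^2$ values of $a$. This proves (8), (9) and the last assertion, with $\varepsilon_{N,T}=2\sum_a\sqrt{8\eta'_a}$. ∎

### 7. Other distributions of the couplings

Let the $g_j$ be independent and centred, with variance one and third absolute moments at most $m_3$. For a word of length $\ell$ we have $\|\partial_j^3X\|\le(\sigma\ell)^3M^{-3/2}$. Lindeberg's replacement of the $g_j$ by Gaussians, one at a time, therefore changes its mean by at most $c\,m_3(\sigma\ell)^3/\sqrt M$.

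The left side of (4) is a linear combination of such means, with $\ell\le4t$ and coefficients of total modulus four. So (4) remains valid, with $c$ depending on $m_3$.

The proof of Theorem 3 uses the Gaussian law only through means of words, since (15) needs just independence and two moments. Theorem 3 therefore also remains valid, provided $M\to\infty$. In particular, both results cover couplings of equal magnitude and random sign.
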